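\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\osc}{osc}

\title[Sharp sampling conditions for drift estimators]{Sharp sampling conditions for drift estimators of ergodic stochastic differential equations with irregular coefficients}
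\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study drift estimation for a multidimensional ergodic diffusion observed with time gap $\Delta\to0$ over a span $T\to\infty$, under a Lyapunov condition. For coefficients that are only measurable in the state, we give a necessary and sufficient condition for efficiency of the approximate maximum likelihood estimator. If the drift is $\alpha$-H\"older and the weight in the score is $\beta$-H\"older, then $T\Delta^{\alpha+\beta}\to0$ suffices. If the coefficients jump across hypersurfaces, $T\Delta\to0$ suffices. Examples show that these conditions cannot be weakened. This sharpens, and for rough drifts corrects, a central limit theorem of Ganguly. We also give an explicit modification of the estimator, using no derivatives in the state, which is efficient for measurable coefficients whenever $T\Delta^p\to0$ for some $p$.
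\end{abstract}
\maketitle

\section{Introduction}

Stochastic differential equations (SDEs) used in finance, mechanics and biology often have coefficients that grow faster than linearly or change abruptly at a threshold. Such models are fitted to discrete data, so one needs to know how dense the data must be before the usual normal approximation can be trusted. This paper answers that question for the drift parameter.

Let $X$ solve the $d$-dimensional equation
\begin{equation}\label{sde}
X(t)=x_0+\int_0^t b(\mu,X(s))\,ds+\int_0^t\sigma(\vs,X(s))\,dW(s),
\end{equation}
with unknown $\theta=(\mu,\vs)\in\mathbb M\times\mathbb S$, and put $a=\sigma\sigma^\top$. We observe $X$ at the times $t_i=i\Delta$, $0\le i\le n$, where $T=n\Delta\to\infty$ and $\Delta\to0$. The approximate maximum likelihood estimator (AMLE) of $\mu$ maximizes a Riemann sum version of the Girsanov likelihood, with $\vs$ replaced by a consistent estimator. The aim is to match the maximum likelihood estimator based on the whole path \cite{Kut}, which has rate $\sqrt T$ and limiting covariance equal to the inverse Fisher information $\Sigma^{-1}$.

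For smooth coefficients the problem is well understood. The AMLE has this limit when $T\Delta^2=n\Delta^3\to0$ \cite{FZ,Yos}, and the limit is optimal \cite{Gob}. Higher order contrasts \cite{Kes,UY} allow $n\Delta^p\to0$ for a prescribed $p$. They are built from derivatives of the coefficients whose order grows with $p$. Nguyen \cite{Ngu} recently proved efficiency of the exact maximum likelihood estimator whenever $n\Delta^p\to0$ for some $p$, and found sharp sampling conditions for likelihood expansions. That work assumes $C^\infty$ coefficients and a Lipschitz drift. Martingale estimating functions \cite{BS,Sor} need no rate condition, but they require conditional moments that are seldom explicit. For discontinuous coefficients, Mazzonetto and Pigato \cite{MP} treat the scalar threshold Ornstein--Uhlenbeck process under $T\Delta\to0$.

Our starting point is the work of Ganguly \cite{Gan}, which covers multidimensional equations with H\"older coefficients bounded by powers of a Lyapunov function. Its Theorem 3.5 states the central limit theorem (CLT) for the AMLE under $T\Delta\to0$. For an $\alpha$-H\"older drift, the proof given there uses the stronger condition $T\Delta^\alpha\to0$; see Remark \ref{rem:gap}.

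We keep the Lyapunov framework of \cite{Gan} and drop continuity in the state. Theorem \ref{th:gen} shows that, however slowly $\Delta$ tends to zero, the only obstacle to efficiency is one stationary expectation, which we call the bias. Theorem \ref{th:amle} bounds this bias and gives the CLT under
\[
T\Delta^{\alpha+\beta}\to0,
\]
where $\alpha$ and $\beta$ are the H\"older exponents of $b$ and of $(D_\mu b)^\top a^{-1}$. For Lipschitz coefficients this replaces $n\Delta^2\to0$ by $n\Delta^3\to0$. Coefficients with jumps across hypersurfaces behave as if $\alpha=\beta=1/2$. Theorem \ref{th:sharp} shows that the condition is sharp, and in particular that $T\Delta\to0$ is not enough for rough drifts. Finally, Theorem \ref{th:delay} shows that a small change in the estimating equation makes the bias smaller than every power of $\Delta$. The resulting explicit drift estimator is efficient over the whole sampling range of \cite{Ngu}, for measurable coefficients that may grow superlinearly.

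The change consists in evaluating the weight slightly in the past and averaging the residuals against a smooth function of time. These devices are familiar in system identification. Multistep differences, lagged instruments and weak formulations appear, for instance, in \cite{WM,KL,RBD}. What is new here, to our knowledge, is that they remove the bias to all orders without smoothness of the coefficients and without loss of efficiency. We do not obtain efficiency when $\Delta$ decays more slowly than every negative power of $T$, and we do not revisit the CLT for $\vs$.

\medskip\noindent
\emph{Outline:} Section \ref{s:frame} introduces the estimators and the assumptions. The limit theorems are stated in Section \ref{s:main}. Section \ref{s:aux} develops the ergodic and covariance estimates, and Section \ref{s:proofs} proves the theorems. Three general tools are recorded in Appendix \ref{s:app}.

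\medskip\noindent
\emph{Notations:} \textbullet\ $|\cdot|$ is the Euclidean norm of a vector or matrix, and $B_r$ is the open ball of radius $r$ about $0$. \textbullet\ $\osc_Qu=\sup_Qu-\inf_Qu$. \textbullet\ $\pi(f)=\int f\,d\pi$. \textbullet\ $\Rightarrow$ denotes convergence in distribution. \textbullet\ $c,C,q$ are positive constants that may change from line to line and do not depend on $T$ or $\Delta$.

\section{Mathematical Framework}\label{s:frame}

We index the sampling scheme by $\eps=1/T$. All limits are taken as $\eps\to0$, and always $\Delta=\Delta(\eps)\to0$. The set $\mathbb M\subset\R^{n_0}$ is open, and $\mathbb S$ is a subset of a Euclidean space. Fix the true value $\theta_0=(\mu_0,\vs_0)$. Write $b_0,\sigma_0,a_0$ for the coefficients at $\theta_0$, and put
\[
\cL f=b_0\cdot\nabla f+\tfrac12\operatorname{tr}(a_0D^2f).
\]
All coefficients are Borel, and $a$ is positive definite. We assume that $(X,\PP_x)_{x\in\R^d}$ is a nonexplosive strong Markov family of weak solutions at $\theta_0$, with semigroup $P_t$. The data are generated under $\PP=\PP_{x_0}$. The norms of $L^p(\PP)$ and $L^p(\PP_\pi)$ are written $\|\cdot\|_p$ and $\|\cdot\|_{p,\pi}$, where $\pi$ is the stationary law.

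\subsection{The approximate likelihood equation}
Let $\hat\vs$ be an estimator of $\vs$, let $\gamma^\eps\in C^1(\mathbb M)$ be a penalty, possibly zero, and define the weight
\[
g(\theta,x)=(D_\mu b(\mu,x))^\top a^{-1}(\vs,x).
\]
The AMLE minimizes $-T^{-1}\ell(\mu)+\gamma^\eps(\mu)$, where
\[
\ell(\mu)=\sum_{i=0}^{n-1}b(\mu,X(t_i))^\top a^{-1}(\hat\vs,X(t_i))\Big\{X(t_{i+1})-X(t_i)-\frac\Delta2 b(\mu,X(t_i))\Big\}.
\]
We place its likelihood equation in a larger family. A \emph{filter} consists of an integer $M\ge1$ and real numbers $v_l,w_l$, $0\le l<M$, all depending on $\eps$, such that
\begin{equation}\label{filter}
\tau:=M\Delta\to0,\qquad \sum_l(|v_l|+|w_l|)\le C,\qquad \sum_lv_l\to1,\qquad\sum_lw_l\to1 .
\end{equation}
For a given filter, set
\begin{equation}\label{G}
G^\eps(\theta)=\frac1T\sum_{i=0}^{n-M}g(\theta,X(t_i))\sum_{l=0}^{M-1}\Big\{v_l\big(X(t_{i+l+1})-X(t_{i+l})\big)-\Delta w_l\,b(\mu,X(t_{i+l}))\Big\}
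\end{equation}
and consider the equation
\begin{equation}\label{ee}
G^\eps(\mu,\hat\vs)=\nabla\gamma^\eps(\mu).
\end{equation}
The \emph{Euler filter} is $M=1$, $v_0=w_0=1$. For it $G^\eps(\mu,\hat\vs)=T^{-1}\nabla\ell(\mu)$, so \eqref{ee} is the penalized likelihood equation (2.6) of \cite{Gan}.

\subsection{The delayed estimating equation}
Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$. The \emph{delayed filter} is
\begin{equation}\label{delay}
M=\lfloor\Delta^{-1/2}\rfloor,\qquad w_l=\frac1M\psi\Big(\frac lM\Big),\qquad v_l=-\frac1{M^2}\sum_{k=l+1}^M\psi'\Big(\frac kM\Big).
\end{equation}
It satisfies \eqref{filter}, because $|v_l|+|w_l|\le C/M$ and
\[
\sum_lv_l=-\frac1M\sum_k\frac kM\psi'\Big(\frac kM\Big)\to-\int_0^1z\psi'(z)\,dz=1 .
\]

\subsection{Assumptions}
Given a function $V\ge1$, we call a Borel function $f$ \emph{tempered} if $|f|\le CV^q$ for some $C$ and $q$.

\begin{condition}\label{c:V}
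There is a $C^2$ function $V:\R^d\to[1,\infty)$ such that
\begin{enumerate}
\item[(i)] $\limsup_{|x|\to\infty}\cL V(x)<0$;
\item[(ii)] $\nabla V^\top a_0\nabla V=o(V|\cL V|)$ as $|x|\to\infty$;
\item[(iii)] $\nabla V$, $D^2V$, $b_0$, $a_0$ and $a_0^{-1}$ are tempered.
\end{enumerate}
\end{condition}

By Proposition \ref{p:erg}, $X$ then has a unique stationary law $\pi$, and $\pi$ integrates every power of $V$.

\begin{condition}\label{c:par}
There is a set $U=U_1\times U_2$, with $U_1\subset\mathbb M$ a compact convex neighborhood of $\mu_0$ and $U_2\subset\mathbb S$ a compact set containing $\vs_0$, such that the following hold.
\begin{enumerate}
\item[(i)] The function $b$ is differentiable in $\mu$, and $D_\mu b(\mu_0,\cdot)$ is tempered. For some $\nu\in(0,1]$ and all $\theta,\theta'\in U$,
\[
|D_\mu b(\mu,x)-D_\mu b(\mu',x)|+|a^{-1}(\vs,x)-a^{-1}(\vs',x)|\le CV(x)^q|\theta-\theta'|^\nu .
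\]
\item[(ii)] The matrix $\Sigma=\pi\big((D_\mu b(\mu_0,\cdot))^\top a_0^{-1}D_\mu b(\mu_0,\cdot)\big)$ is nonsingular.
\item[(iii)] $\hat\vs\to\vs_0$ in probability, $\PP(\hat\vs\in U_2)\to1$, and $\sqrt T\sup_{U_1}|\nabla\gamma^\eps|\to0$.
\end{enumerate}
\end{condition}

The next condition is assumed only for the delayed filter.

\begin{condition}\label{c:comp}
There are $K,c,q>0$ such that $K^{-1}a_0(x)\le a_0(y)\le Ka_0(x)$ whenever $|y-x|\le cV(x)^{-q}$.
\end{condition}

\begin{definition}\label{d:cl}
For $0\le\alpha\le1$, let $\cH^\alpha$ be the class of tempered $f$ with
\[
|f(x)-f(y)|\le C(V(x)+V(y))^q|x-y|^\alpha .
\]
Thus $\cH^0$ contains every tempered function. An \emph{interface function} is a $\phi\in C^2(\R^d)$ for which $\phi$, $\nabla\phi$, $D^2\phi$ and $1/(|\phi|+|\nabla\phi|)$ are tempered. For $\alpha\le1/2$, the class $\cP^\alpha$ consists of the finite sums $\sum_jf_j1_{A_j}$, where $f_j\in\cH^\alpha$ and each $A_j$ is a finite Boolean combination of sets $\{\phi>0\}$ given by interface functions. For $\alpha>1/2$, we put $\cP^\alpha=\cH^\alpha$. A family lies in $\cP^\alpha$ \emph{uniformly} if the same sets and constants serve for all its members.
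\end{definition}

For example, $\cP^{1/2}$ contains piecewise Lipschitz functions with jumps across finitely many hyperplanes and spheres.

\begin{remark}\label{rem:cond}
None of the three conditions requires continuity in $x$. Condition \ref{c:comp} holds if $a_0$ is bounded and uniformly elliptic. By Lemma \ref{l:scale}, it also holds if $a_0\in\cH^{\alpha}$ for some $\alpha>0$. Hence all three conditions follow from the hypotheses of \cite[Theorem 3.5]{Gan}, read with $\nu>0$ and $\Sigma$ nonsingular, as its proof requires. The Markov assumption is automatic when $a_0$ is continuous. Indeed, the martingale problem is then well posed up to explosion \cite[Chapters 7 and 10]{SV}, and the stopped form of \eqref{mom} below excludes explosion.
\end{remark}

\section{Limit theorems for estimators}\label{s:main}

Conditions \ref{c:V} and \ref{c:par} are in force from now on. A \emph{consistent root} is a family $\hat\mu=\hat\mu^\eps$ that converges to $\mu_0$ in probability and solves \eqref{ee} with probability tending to one. The normalized score of the continuous path, with $\vs$ known, is
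\[
Z_T=T^{-1/2}\int_0^Tg(\theta_0,X(s))\sigma_0(X(s))\,dW(s).
\]
We shall see that $Z_T\Rightarrow\mathcal N(0,\Sigma)$. We call $\hat\mu$ \emph{efficient} if $\sqrt T(\hat\mu-\mu_0)=\Sigma^{-1}Z_T+o_\PP(1)$. This implies
\begin{equation}\label{clt}
\sqrt T(\hat\mu-\mu_0)\Rightarrow\mathcal N(0,\Sigma^{-1}).
\end{equation}

\subsection{General result for measurable coefficients}
The \emph{bias} of a filter is the deterministic function
\begin{equation}\label{bias}
\cB^\eps(\theta)=\E_\pi[g(\theta,X(0))\,\xi],\qquad
\xi=\sum_{l=0}^{M-1}\Big\{\frac{v_l}\Delta\int_{t_l}^{t_{l+1}}b_0(X(s))\,ds-w_lb_0(X(t_l))\Big\}.
\end{equation}

\begin{theorem}\label{th:gen}
For every filter and every scheme with $\Delta\to0$, the following hold.
\begin{enumerate}
\item[(i)] A consistent root exists. If $\pi(|b(\mu,\cdot)-b_0|)>0$ for all $\mu\in U_1\setminus\{\mu_0\}$, then the AMLE over $U_1$ is a consistent root for the Euler filter.
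\item[(ii)] Every consistent root satisfies
\begin{equation}\label{exp}
(\Sigma+o_\PP(1))\sqrt T(\hat\mu-\mu_0)=Z_T+\sqrt T\,\cB^\eps(\hat\mu,\hat\vs)+o_\PP(1).
\end{equation}
It is efficient if and only if $\sqrt T\,\cB^\eps(\hat\mu,\hat\vs)\to0$ in probability.
\item[(iii)] Suppose that $\nu=1$ and that $\sqrt T(\hat\vs-\vs_0)$ is tight. Then \eqref{exp} holds with $\cB^\eps(\theta_0)$ in place of $\cB^\eps(\hat\mu,\hat\vs)$, and \eqref{clt} holds if and only if $\sqrt T\,\cB^\eps(\theta_0)\to0$.
\end{enumerate}
\end{theorem}

\subsection{Sharp CLT for the approximate maximum likelihood estimator}

\begin{theorem}\label{th:amle}
Use the Euler filter, and let $\alpha,\beta\in[0,1]$. Suppose that $b_0\in\cP^\alpha$ and that $g(\theta,\cdot)\in\cP^\beta$ uniformly in $\theta\in U$. If $\alpha=\beta=1$, suppose also that $a_0\in\cH^1$. Then $\sup_U|\cB^\eps|\le C\Delta^{(\alpha+\beta)/2}$, and every consistent root satisfies
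\[
\hat\mu-\mu_0=O_\PP\big(T^{-1/2}+\Delta^{(\alpha+\beta)/2}\big).
\]
If $T\Delta^{\alpha+\beta}\to0$, then $\hat\mu$ is efficient and \eqref{clt} holds.
\end{theorem}

For $0<\alpha<1$, let $f_\alpha(x)=\sum_{j\ge0}2^{-j\alpha}\cos(2^jx)$. This Weierstrass function is bounded and $\alpha$-H\"older.

\begin{theorem}[Sharpness]\label{th:sharp}
Let $d=1$ and let $\sigma=1$ be known. Let $\hat\mu$ solve the unpenalized likelihood equation in one of the following models:
\begin{enumerate}
\item[(a)] $b(\mu,x)=-x+f_\alpha(x)+\mu f_\beta(x)$, with $\mu_0=0$ and $0<\alpha,\beta<1$;
\item[(b)] $b(\mu,x)=-\mu\operatorname{sgn}x$, with $\mu_0=1$ and $\alpha=\beta=1/2$;
\item[(c)] $b(\mu,x)=-\mu x$, with $\mu_0=1$ and $\alpha=\beta=1$.
\end{enumerate}
Then the hypotheses of Theorem \ref{th:amle} are satisfied, and \eqref{clt} holds if and only if $T\Delta^{\alpha+\beta}\to0$. If $T\Delta^{\alpha+\beta}\to\infty$, then $\sqrt T(\hat\mu-\mu_0)\to-\infty$ in probability.
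\end{theorem}

Case (c) is classical, and is included to cover the endpoint.

\begin{remark}\label{rem:gap}
The proof of \cite[Theorem 3.5]{Gan} controls the discretization error through Corollary 4.5(iii) of that paper. In our notation, the hypothesis of that corollary is $T\Delta^\alpha\to0$. What the argument establishes is therefore contained in the case $\beta=0$ of Theorem \ref{th:amle}. The stated condition $T\Delta\to0$ is not sufficient in general. Model (a) with $\alpha=\beta=1/4$ and $\Delta\sim T^{-3/2}$ meets all the hypotheses of \cite[Theorem 3.5]{Gan}, and its normalized error diverges. Theorem \ref{th:amle} shows that $T\Delta\to0$ is sufficient when $\alpha+\beta=1$, and can be relaxed when $\alpha+\beta>1$.
\end{remark}

\subsection{CLT for the delayed estimator}

\begin{theorem}\label{th:delay}
Assume Condition \ref{c:comp} and use the filter \eqref{delay}. Then $\sup_U|\cB^\eps|\le C_m\Delta^m$ for every $m\ge1$. Consequently, if
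\[
T\Delta^p\to0\quad\text{for some }p>0,
\]
then every consistent root is efficient and satisfies \eqref{clt}.
\end{theorem}

The estimator does not depend on $p$, and no rate is required of $\hat\vs$. A consistent root can be selected from the data by taking the root in $U_1$ nearest to any consistent estimator, such as the AMLE of Theorem \ref{th:gen}(i).

\begin{example}
Let $b(\mu,x)=D(x)\mu$, where $D$ is any Borel matrix function of polynomial growth with $x\cdot D(x)\mu_0\le-c|x|$ for large $|x|$. Let $a(\vs,x)=\vs A(x)$ with $\vs>0$, where $A$ is Borel, bounded and uniformly elliptic. Conditions \ref{c:V}, \ref{c:par}(i) and \ref{c:comp} hold with $V=1+|x|^2$. Put $g_i=(D^\top A^{-1})(X(t_i))$. With no penalty, $\hat\vs$ cancels from \eqref{ee}, and the delayed estimator is
\[
\hat\mu=-\Big(\tau\sum_{i=0}^{n-M}\sum_{k=0}^{M}\psi\big(\tfrac kM\big)g_iD(X(t_{i+k}))\Big)^{-1}\sum_{i=0}^{n-M}\sum_{k=0}^M\psi'\big(\tfrac kM\big)g_i\big(X(t_{i+k})-X(t_i)\big).
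\]
If $\Sigma$ is nonsingular, it is efficient whenever $\Delta\le CT^{-\delta}$ for some $\delta>0$.
\end{example}

\section{Auxiliary Results}\label{s:aux}

We take $\eps$ so small that $\Delta\le\tau\le1\le T$.

\subsection{Moments and ergodicity}

\begin{lemma}\label{l:mom}
For each $p\ge1$,
\begin{equation}\label{mom}
P_tV^p+c_p\int_0^tP_sV^{p-1}\,ds\le V^p+C_pt .
\end{equation}
Moreover $|x|\le CV(x)^q$. In particular, $V$ has compact sublevel sets and $V^{-N}$ is Lebesgue integrable for large $N$.
\end{lemma}

\begin{proof}
We have
\[
\cL V^p=pV^{p-1}\Big(\cL V+\frac{p-1}{2V}\nabla V^\top a_0\nabla V\Big).
\]
By Condition \ref{c:V}, this is at most $-c_pV^{p-1}$ outside some ball $B_{R}$, and it is bounded on that ball. It\^o's formula, localization and Fatou's lemma give \eqref{mom}. They also give $c_p\E_x\int_0^\zeta V^{p-1}(X(s))\,ds\le V^p(x)$, where $\zeta$ is the hitting time of $\overline B_R$. In particular $\zeta<\infty$. Choose $p$ with $|b_0|+|a_0|\le CV^{p-1}$. Then \eqref{sde} and the It\^o isometry yield $|x|\le R+\E_x|X(\zeta)-x|\le CV^p(x)$.
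\end{proof}

The next lemma is the standard consequence of the Krylov--Safonov estimate. Put $Q_r=[0,2r^2]\times\overline B_r$.

\begin{lemma}\label{l:osc}
Let $S$ be a positive definite matrix. Suppose that on the ellipsoid $x+S\overline B_r$,
\begin{equation}\label{ell}
K^{-1}I\le S^{-1}a_0S^{-1}\le KI,\qquad r|S^{-1}b_0|\le K .
\end{equation}
Let $f$ be real and tempered, let $t_*\ge2r^2$, and put $u(t,y)=P_{t_*-t}f(x+Sy)$. Then
\[
\osc_{Q_{r/2}}u\le(1-\eta)\osc_{Q_r}u,\qquad\eta=\eta(d,K)>0 .
\]
\end{lemma}

\begin{proof}
Passing to $Y(t)=r^{-1}S^{-1}(X(r^2t)-x)$, we may take $r=1$. Normalize $u$ to have infimum $0$ and supremum $1$ on $Q_1$. Replacing $u$ by $1-u$ if necessary, we may assume that $u\ge1/2$ on at least half of $(3/2,2)\times B_1$. Choose a compact subset $\Gamma$ of this half with measure at least $\operatorname{vol}(B_1)/5$.

Let $(t',y)\in Q_{1/2}$ and start $Y$ at $y$. Let $\zeta$ be the first time $t$ at which $(t'+t,Y(t))\in\Gamma$, or $Y(t)\notin B_1$, or $t'+t=2$. The set $\Gamma-(t',0)$ lies in $(1,2)\times B_1$. The strong Markov property and Theorem \ref{KS} therefore give $u(t',y)=\E\, u(t'+\zeta,Y(\zeta))\ge\eta$.
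\end{proof}

The following is a Harris-type theorem, of the kind proved in \cite{DFG,CM}. We include a direct proof of the form we need.

\begin{proposition}\label{p:erg}
There is a unique stationary law $\pi$. For each $k\ge1$ we have $\pi(V^k)<\infty$ and $\sup_tP_tV^k\le C_kV^{k+1}$. Moreover,
\begin{equation}\label{erg}
\Delta\sum_{j\ge0}|P_{j\Delta}f-\pi(f)|\le C_kV^{k+1}\qquad\text{whenever }|f|\le V^k,\ 0<\Delta\le1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\lambda$ be a signed measure of total mass zero whose variation integrates all powers of $V$. Put $N_k(t)=|\lambda P_t|(V^k)$. The function $N_0$ is nonincreasing. By \eqref{mom}, $N_k(t+s)\le CN_k(t)$ for $s\le1$. Integrating \eqref{mom} against $|\lambda P_j|$ gives
\[
N_{k+1}(j+1)+c\int_j^{j+1}N_k\le N_{k+1}(j)+CN_0(j).
\]
Summing over $j<m$, we obtain
\begin{equation}\label{e1}
\int_0^mN_k\le C_*N_{k+1}(0)+C_*\int_0^mN_0 .
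\end{equation}

Put $R=4C_*$ and choose $r$ with $\{V\le R\}\subset B_{r/2}$. Apply Lemma \ref{l:osc} to indicator functions, with $x=0$, $S=I$ and $t_*=2r^2$. It shows that $\delta_yP_{t_*}-\delta_{y'}P_{t_*}$ has total variation at most $2(1-\eta)$ for $y,y'\in\{V\le R\}$. The positive and negative parts of $\lambda P_t$ each give this set mass at least $N_0(t)/2-N_k(t)/R$. Hence
\[
N_0(t)-N_0(t+t_*)\ge\eta\big(N_0(t)-2N_k(t)/R\big).
\]
Integration yields $\int_0^mN_0\le t_*N_0(0)/\eta+(2/R)\int_0^mN_k$. Inserting this in \eqref{e1} gives $\int_0^\infty N_k\le CN_{k+1}(0)$. Since $N_k(t+s)\le CN_k(t)$ for $s\le1$, it follows that
\begin{equation}\label{e2}
\sup_tN_k(t)+\Delta\sum_{j\ge0}N_k(j\Delta)\le CN_{k+1}(0),\qquad0<\Delta\le1 .
\end{equation}

Take $\lambda=\delta_x-\delta_xP_1$ and $\Delta=1$. Then $\delta_xP_j$ converges, in every $V^k$-weighted variation norm, to a probability $\pi$. The choices $\lambda=\delta_x-\delta_y$ and $\lambda=\delta_x-\delta_xP_s$ show that $\pi$ does not depend on $x$ and is stationary. It is therefore the only stationary law. The remaining assertions follow from \eqref{e2} with $\lambda=\delta_x-\pi$.
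\end{proof}

Let $\Phi$ be a Borel functional of the path on $[0,\tau]$, possibly depending on $\eps$. Write $\Phi_i$ for its value at $X(t_i+\cdot)$, and put $\mathcal A(\Phi)=n^{-1}\sum_{i=0}^{n-M}\Phi_i$.

\begin{proposition}\label{p:av}
Let $p\ge2$, and suppose that $(\E_x|\Phi|^p)^{1/p}\le JV^k(x)$ for all $x$.
\begin{enumerate}
\item[(i)] $\|\mathcal A(\Phi)-\E_\pi\Phi\|_p\le C_{p,k}JT^{-1/2}$.
\item[(ii)] If $J$ and $k$ do not depend on $\eps$, and $\E_\pi|\Phi|\to0$, then $\sqrt T\,\|\mathcal A(\Phi)-\E_\pi\Phi\|_2\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may take $\Phi$ real, $J=1$ and $k\ge1$. With $u(x)=\E_x\Phi$ and $\bar u=u-\pi(u)$,
\[
\mathcal A(\Phi)-\E_\pi\Phi=\frac1n\sum_{i=0}^{n-M}\big(\Phi_i-u(X(t_i))\big)+\frac1n\sum_{i=0}^{n-M}\bar u(X(t_i))-\frac{M-1}n\pi(u).
\]
The last term is $O(\tau/T)$. Split the first sum into residue classes modulo $M$. Each class is a sum of at most $n/M$ martingale differences, which are bounded in $L^p$ by Proposition \ref{p:erg}. By Burkholder's inequality, the first term has $L^p$ norm at most $Cn^{-1}M\sqrt{n/M}=C\sqrt{\tau/T}$. Since $\tau\to0$, only the middle term remains to be treated. Call it $I$.

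(i) By \eqref{erg}, the function $\hat u=\Delta\sum_jP_{j\Delta}\bar u$ satisfies $|\hat u|\le CV^{k+1}$ and $\hat u-P_\Delta\hat u=\Delta\bar u$. So $\hat u(X(t_m))+\Delta\sum_{i<m}\bar u(X(t_i))$ is a martingale in $m$. Group its steps into at most $T+1$ blocks, each of at most $\lceil1/\Delta\rceil$ steps. The increment over each block is bounded in $L^p$. Burkholder's inequality applied to the blocks gives $\|TI\|_p\le C\sqrt T$.

(ii) Expand the square and use \eqref{erg} twice:
\[
T\,\E I^2\le\frac2n\sum_i\E\Big[\Big(|\bar u|\,\Delta\sum_{j\ge0}|P_{j\Delta}\bar u|\Big)(X(t_i))\Big]
\le\frac Cn\sum_i\E\big[(|\bar u|V^{k+1})(X(t_i))\big]\le C\pi(|\bar u|V^{k+1})+\frac CT .
\]
By Cauchy--Schwarz, $\pi(|\bar u|V^{k+1})\le C\pi(|\bar u|)^{1/2}$, and this tends to zero.
\end{proof}

\begin{remark}
Take $M=1$ and $\Phi=\Delta^{-1}(X(\Delta)-X(0))(X(\Delta)-X(0))^\top$, for which $\E_\pi\Phi=\pi(a_0)+O(\sqrt\Delta)$. Part (i), applied to this functional and to the normalizing sums, shows that the quadratic variation estimators of $\vs$ in \cite[Section 2.2]{Gan} remain consistent for measurable coefficients.
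\end{remark}

\begin{lemma}\label{l:scale}
The function $V^{-q}$ is Lipschitz for all large $q$. If $a_0\in\cH^\alpha$ for some $\alpha>0$, then Condition \ref{c:comp} holds. Under Condition \ref{c:comp}, let $F$ be a tempered vector field and put $S=a_0(x)^{1/2}$. Then there is a radius $r(x)=cV(x)^{-q}\le1$ such that, on $x+S\overline B_{r(x)}$,
\[
V\le2V(x),\qquad K^{-1}I\le S^{-1}a_0S^{-1}\le KI,\qquad r(x)|S^{-1}F|\le1 .
\]
\end{lemma}

\begin{proof}
For large $q$, $|\nabla V^{-q}|=qV^{-q-1}|\nabla V|$ is bounded. Hence $V(y)\le2V(x)$ when $|y-x|\le cV(x)^{-q}$ and $c$ is small. For such $y$, and $a_0\in\cH^\alpha$, we get $|a_0(y)-a_0(x)|\le CV(x)^{q'}|y-x|^\alpha$. Since $a_0^{-1}$ is tempered, this is less than half the smallest eigenvalue of $a_0(x)$ once $q$ is large and $c$ is small. This gives Condition \ref{c:comp}. Finally, $|S|$ and $|S^{-1}|$ are tempered functions of $x$. So the last assertion follows on increasing $q$ and decreasing $c$ once more.
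\end{proof}

\subsection{Stationary covariances near lag zero}
Write $\delta_sf=f(X(s))-f(X(0))$.

\begin{lemma}\label{l:inc}
If $f$ is tempered, then $\|\delta_sf\|_{4,\pi}\to0$ as $s\to0$. If $f\in\cP^\alpha$, then $\|\delta_sf\|_{2,\pi}\le Cs^{\alpha/2}$ for $s\le1$.
\end{lemma}

\begin{proof}
The first claim is clear for bounded continuous $f$. It extends to $L^4(\pi)$ by density and stationarity. For $f\in\cH^\alpha$, the second claim follows from $\|X(s)-X(0)\|_{p,\pi}\le C_p\sqrt s$ and H\"older's inequality.

For the piecewise case, note that $|\delta_s(f1_A)|\le|\delta_sf|+|f(X(0))|\,|\delta_s1_A|$. So it suffices to prove, for each interface function $\phi$ and each $k$, that
\begin{equation}\label{cross}
\E_\pi\big[V^k(X(0))\,|\delta_s1_{\{\phi>0\}}|\big]\le C_k\sqrt s .
\end{equation}
Put $h=\sqrt s$ and $\Psi(y)=\int_0^y\arctan(z/h)\,dz$. Then $|\Psi'|\le2$, $|\Psi(y)|\le2|y|$ and $\Psi''(y)=h/(h^2+y^2)$. A change of the indicator forces $|\delta_s\phi|\ge|\phi(X(0))|$. By It\^o's formula, $\E_x|\delta_s\phi|^2\le Ch^2V^q(x)$. Chebyshev's inequality therefore gives
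\[
\E_x|\delta_s1_{\{\phi>0\}}|\le\min\{1,Ch^2V^q(x)/\phi^2(x)\}\le ChV^q(x)\Psi''(\phi(x)).
\]
It remains to bound $\pi(V^k\Psi''(\phi))$ uniformly in $h$, for each $k$.

It\^o's formula and stationarity give $\pi(\cL(V^k\Psi(\phi)))=0$, where
\[
\cL(V^k\Psi(\phi))=\tfrac12V^k\Psi''(\phi)\nabla\phi^\top a_0\nabla\phi+\Psi(\phi)\cL V^k+\Psi'(\phi)\big(V^k\cL\phi+\nabla\phi^\top a_0\nabla V^k\big).
\]
The last two terms are tempered uniformly in $h$. Hence $\pi(V^k\Psi''(\phi)\nabla\phi^\top a_0\nabla\phi)\le C_k$. We also have $\phi^2\Psi''(\phi)\le1$ and $1\le CV^q(\phi^2+\nabla\phi^\top a_0\nabla\phi)$. Together these prove \eqref{cross}.
\end{proof}

\begin{lemma}\label{l:rho}
If $a_0\in\cH^1$, then $\pi$ has a density $\rho\in W^{1,2}_{\rm loc}$, and $\int V^k|\nabla\rho|\,dx<\infty$ for every $k$.
\end{lemma}

\begin{proof}
We have $\pi(\cL f)=0$ for $f\in C_c^\infty$. When the diffusion matrix is locally Lipschitz and nondegenerate and the drift is locally bounded, such a measure has a continuous density in $W^{1,p}_{\rm loc}$ for all $p<\infty$ \cite[Section 1.6]{BKRS}. Thus, in the weak sense,
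\[
\operatorname{div}(a_0\nabla\rho-F\rho)=0,\qquad F^j=2b_0^j-\sum_i\partial_ia_0^{ij},
\]
and $F$ is tempered.

Take $S$ and $r(x)$ from Lemma \ref{l:scale}. The function $y\mapsto\rho(x+r(x)Sy)$ solves an equation of the same form on $B_1$, with ellipticity and coefficient bounds independent of $x$. By Harnack's inequality \cite[Theorem 8.20]{GT}, its value at $0$ is at most a constant times its mean over $B_{1/4}$. So $\rho(x)\le C/(r(x)^d\det S)$, and $\rho$ is tempered.

Now test the equation with $\chi^2\rho$, where $\chi=V^k\chi_0(\cdot/R)$, $R\ge1$, and $\chi_0$ is a smooth cutoff equal to one on $B_1$. Young's inequality gives
\[
\int\chi^2\nabla\rho^\top a_0\nabla\rho\,dx\le C\int\rho^2\big(\nabla\chi^\top a_0\nabla\chi+\chi^2F^\top a_0^{-1}F\big)dx\le C\pi(V^{q}),
\]
uniformly in $R$. Hence $\int V^k|\nabla\rho|^2dx<\infty$ for all $k$. The lemma follows from Cauchy--Schwarz and the integrability of $V^{-N}$.
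\end{proof}

The next estimate is the reason why the exponents $\alpha$ and $\beta$ add.

\begin{proposition}\label{p:cov}
Let $f\in\cP^\alpha$ and $g\in\cP^\beta$ be real. If $\alpha=\beta=1$, assume $a_0\in\cH^1$. Then
\[
\Lambda(s):=\E_\pi[g(X(0))\,\delta_sf]\quad\text{satisfies}\quad|\Lambda(s)|\le Cs^{(\alpha+\beta)/2},\qquad0<s\le1 .
\]
One constant serves for any family of functions $g$ lying in $\cP^\beta$ uniformly.
\end{proposition}

\begin{proof}
By stationarity, $\Lambda(s)=\E_\pi[g(X(s))\{f(X(2s))-f(X(s))\}]$. Therefore
\[
\Lambda(2s)-2\Lambda(s)=-\E_\pi\big[\delta_sg\,\{f(X(2s))-f(X(s))\}\big].
\]
By Lemma \ref{l:inc}, the right side is $O(s^{(\alpha+\beta)/2})$. If $\alpha+\beta<2$, Lemma \ref{l:dbl} finishes the proof.

Let $\alpha=\beta=1$. It is enough to consider small $h=\sqrt s$. We first construct $f_h\in C_c^\infty$ with
\begin{equation}\label{moll}
h^{-1}|f-f_h|+|\nabla f_h|+h|D^2f_h|\le CV^q .
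\end{equation}
Fix $q_1\ge1$ such that $\omega=V^{-q_1}$ is Lipschitz. The function $\chi_h=\min\{1,(\omega/\sqrt h-1)^+\}$ has compact support. It satisfies $|\nabla\chi_h|\le C/\omega$ and $1-\chi_h\le4h/\omega^2$. So $\nabla(f\chi_h)$ and $h^{-1}(f-f\chi_h)$ are tempered, uniformly in $h$. Let $f_h$ be the convolution of $f\chi_h$ with a standard mollifier supported in $B_h$. If the ball $x+B_h$ meets the support of $\chi_h$, then $\omega(x)\ge\sqrt h-Ch$, and so $V\le2V(x)$ on that ball for small $h$. The usual estimates for mollifiers now give \eqref{moll}.

Use stationarity for $f-f_h$, and It\^o's formula for $f_h$. This gives
\[
\Lambda(s)=-\E_\pi\big[\delta_sg\,(f-f_h)(X(s))\big]-\int_0^s\E_\pi\big[\delta_tg\,\cL f_h(X(t))\big]dt+s\,\pi(g\cL f_h).
\]
The first two terms are $O(h^2)$, by Lemma \ref{l:inc} and \eqref{moll}. For the third, integration by parts gives
\[
\pi(g\cL f_h)=\int\Big(\rho g\,b_0\cdot\nabla f_h-\frac12\sum_{i,j}\partial_i(\rho ga_0^{ij})\,\partial_jf_h\Big)dx .
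\]
This is at most $C\int V^q(\rho+|\nabla\rho|)\,dx$ in absolute value, which is finite by Lemma \ref{l:rho}.
\end{proof}

\subsection{Stationary covariances at positive lags}
At positive lags the covariance is smooth, however rough the coefficients are. The proof upgrades a H\"older bound in time by means of the semigroup property, in the spirit of Kato's criterion for holomorphic semigroups \cite{Kato}.

\begin{proposition}\label{p:smooth}
Assume Condition \ref{c:comp}. The function $c_\theta(t)=\E_\pi[g(\theta,X(0))b_0(X(t))]$ is $C^\infty$ on $(0,1)$, and
\[
|c_\theta^{(m)}(t)|\le C_mt^{-m}\qquad\text{for all }m\ge0,\ \theta\in U .
\]
\end{proposition}

\begin{proof}
Call $\kappa\in(0,1]$ \emph{admissible} if for every $k$ there are $C$ and $k'$ such that
\[
|(P_s-I)P_tf|\le C(s/t)^\kappa V^{k'}\qquad\text{whenever }|f|\le V^k,\ s,t\in(0,1].
\]
For $s\ge t$ this bound always holds, by \eqref{mom}. In particular, any positive number below an admissible one is admissible.

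\emph{Some $\kappa$ is admissible.} Fix $x$, and take $S$ and $r(x)$ from Lemma \ref{l:scale} with $F=b_0$. Put $r=r(x)\sqrt{t/2}$ and $u(t',y)=P_{t+s-t'}f(x+Sy)$. By \eqref{mom}, $|u|\le CV^k(x)$ on $Q_r$. Apply Lemma \ref{l:osc} at the radii $2^{-j}r$, $j\ge0$. For some $\kappa>0$ depending only on $d$ and $K$, we obtain
\[
|P_{t+s}f(x)-P_tf(x)|=|u(0,0)-u(s,0)|\le C(s/r^2)^\kappa V^k(x).
\]
For $s>2r^2$ the bound on the left-hand side follows directly from \eqref{mom}. Since $1/r(x)$ is tempered, $\kappa$ is admissible.

\emph{The exponent $1$ is admissible.} Let $\kappa\ne1/2$ be admissible, and put $\Lambda(z)=(P_{zt}-I)P_tf(x)$ for $0<z\le1$. Using admissibility twice,
\[
|\Lambda(2z)-2\Lambda(z)|=\big|[(P_{zt}-I)P_{t/2}]^2f(x)\big|\le Cz^{2\kappa}V^{k''}(x).
\]
By Lemma \ref{l:dbl}, $\min\{2\kappa,1\}$ is admissible. Starting from an irrational $\kappa$, we reach $1$ in finitely many steps.

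It follows that
\[
|(P_s-I)^mP_tb_0|=\big|[(P_s-I)P_{t/m}]^mb_0\big|\le C_m(s/t)^mV^{k_m}.
\]
Since $c_\theta(t)=\pi(g(\theta,\cdot)P_tb_0)$, the $m$th forward difference of $c_\theta$ at $t$, with step $s$, is at most $C_m(s/t)^m$. Divide by $s^m$ and let $s\to0$. This bounds the $m$th distributional derivative of $c_\theta$ by $C_mt^{-m}$, for every $m$. The function $c_\theta$ is continuous by Lemma \ref{l:inc}, so it is smooth.
\end{proof}

\section{Proofs of the limit theorems}\label{s:proofs}

\begin{proof}[\bf Proof of Theorem \ref{th:gen}]
Put $\bar D(\mu,x)=\int_0^1D_\mu b(\mu_0+z(\mu-\mu_0),x)\,dz$. Substituting \eqref{sde} in \eqref{G} gives, for $\theta\in U$,
\begin{equation}\label{dec}
G^\eps(\theta)=T^{-1/2}Z(\theta)+R(\theta)-H(\theta)(\mu-\mu_0),
\end{equation}
where
\begin{gather*}
R(\theta)=\mathcal A\big(g(\theta,X(0))\xi\big),\qquad
H(\theta)=\mathcal A\Big(g(\theta,X(0))\sum_lw_l\bar D(\mu,X(t_l))\Big),\\
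Z(\theta)=T^{-1/2}\int_0^T\bar g_s(\theta)\sigma_0(X(s))\,dW(s).
\end{gather*}
Here $\bar g$ is the adapted process
\[
\bar g_s(\theta)=\sum_{l=0}^{M-1}v_l\,g(\theta,X(t_{j-l}))1_{\{0\le j-l\le n-M\}},\qquad t_j\le s<t_{j+1}.
\]
All three fields are finite sums and are continuous in $\theta$. They may therefore be evaluated at random parameters.

\emph{The terms $R$ and $H$.} By \eqref{filter} and Lemma \ref{l:inc},
\begin{equation}\label{xi}
\|\xi\|_{2,\pi}\le C\sup_{s\le\tau}\|\delta_sb_0\|_{2,\pi}+C\Big|\sum_l(v_l-w_l)\Big|\to0 .
\end{equation}
In particular $\sup_U|\cB^\eps|\to0$. By \eqref{mom} and Condition \ref{c:par}(i), the functionals defining $R(\theta)$ and $H(\theta)$ satisfy the hypothesis of Proposition \ref{p:av} for every $p$, with $J\le C_p$. Their differences at $\theta$ and $\theta'$ satisfy it with $J\le C_p|\theta-\theta'|^\nu$. So Lemma \ref{l:chain} applies to $\sqrt T(R-\cB^\eps)$. This field tends to zero at each fixed $\theta$, by \eqref{xi} and Proposition \ref{p:av}(ii). Therefore
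\begin{equation}\label{R}
\sqrt T\sup_U|R-\cB^\eps|\to0\quad\text{in probability}.
\end{equation}

Let $H_0(\theta)=\pi(g(\theta,\cdot)\bar D(\mu,\cdot))$. This function is $\nu$-H\"older, and $H_0(\theta_0)=\Sigma$. Proposition \ref{p:av}(i) and Lemma \ref{l:inc} give $H(\theta)\to H_0(\theta)$ in probability for each $\theta$. Lemma \ref{l:chain} then gives
\begin{equation}\label{H}
\sup_U|H-H_0|\to0\quad\text{in probability}.
\end{equation}

\emph{The term $Z$.} The Burkholder--Davis--Gundy inequality and Proposition \ref{p:erg} give $\|Z(\theta)-Z(\theta')\|_p\le C_p|\theta-\theta'|^\nu$ and $\|Z(\theta)\|_p\le C_p$. By Lemma \ref{l:chain}, $\sup_U|Z|$ is tight, and $Z(\hat\theta)-Z(\theta_0)\to0$ in probability for every consistent $\hat\theta$.

By the It\^o isometry, $\E|Z(\theta_0)-Z_T|^2$ is a sum of contributions from the intervals $[t_j,t_{j+1})$, each of them at most $C/n$. For $M-1\le j\le n-M$, the contribution equals $n^{-1}\E\Phi_{j-M+1}$, where
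\[
\Phi=\frac1\Delta\int_{t_{M-1}}^{t_M}\Big|\Big(\sum_lv_l\,g(\theta_0,X(t_{M-1-l}))-g(\theta_0,X(s))\Big)\sigma_0(X(s))\Big|^2ds .
\]
By \eqref{filter}, Lemma \ref{l:inc} and H\"older's inequality, $\E_\pi\Phi\to0$. Proposition \ref{p:av}(i) now gives
\[
\E|Z(\theta_0)-Z_T|^2\le\E\mathcal A(\Phi)+CM/n\to0 .
\]
The quadratic variation of $Z_T$ is $T^{-1}\int_0^T(ga_0g^\top)(\theta_0,X(s))\,ds$. It converges to $\Sigma$ by Proposition \ref{p:av}(i) with $M=1$. The martingale CLT \cite[Chapter 7]{EK} yields $Z_T\Rightarrow\mathcal N(0,\Sigma)$.

\emph{Proof of (i).} The estimates above show that, in probability and uniformly in $\mu\in U_1$,
\begin{equation}\label{lim}
G^\eps(\mu,\hat\vs)-\nabla\gamma^\eps(\mu)\to-H_0(\mu,\vs_0)(\mu-\mu_0).
\end{equation}
Fix a small $r>0$. Since $\Sigma$ is positive definite, the limit has strictly negative inner product with $\mu-\mu_0$ on the sphere $|\mu-\mu_0|=r$. With probability tending to one, so does the left side. By Brouwer's theorem, \eqref{ee} then has a root inside the sphere. Hence a measurable choice of the root in $U_1$ nearest to $\mu_0$ is consistent.

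For the Euler filter, integrate \eqref{lim} along segments starting at $\mu_0$. The penalized loss, minus its value at $\mu_0$, converges uniformly on $U_1$ to
\[
\tfrac12\pi\big((b(\mu,\cdot)-b_0)^\top a_0^{-1}(b(\mu,\cdot)-b_0)\big).
\]
Under the assumption in (i), this continuous function has its only minimum at $\mu_0$. So the AMLE is consistent. It is interior, and hence a root, with probability tending to one.

\emph{Proof of (ii).} Evaluate \eqref{dec} at $\hat\theta=(\hat\mu,\hat\vs)$ and multiply by $\sqrt T$. Then \eqref{exp} follows from \eqref{ee}, \eqref{R}, \eqref{H} and $Z(\hat\theta)=Z_T+o_\PP(1)$. The criterion for efficiency follows from \eqref{exp}, because $Z_T$ is tight.

\emph{Proof of (iii).} When $\nu=1$, we have $|\cB^\eps(\hat\theta)-\cB^\eps(\theta_0)|\le C\|\xi\|_{2,\pi}|\hat\theta-\theta_0|$. By \eqref{xi} and the tightness of $\sqrt T(\hat\vs-\vs_0)$, this difference can be absorbed in the two $o_\PP(1)$ terms of \eqref{exp}. So \eqref{clt} is equivalent to $Z_T+\sqrt T\cB^\eps(\theta_0)\Rightarrow\mathcal N(0,\Sigma)$. Since the shift is deterministic, this holds exactly when the shift tends to zero.
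\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:amle}]
For the Euler filter,
\begin{equation}\label{Be}
\cB^\eps(\theta)=\frac1\Delta\int_0^\Delta\E_\pi[g(\theta,X(0))\,\delta_sb_0]\,ds .
\end{equation}
Proposition \ref{p:cov}, applied to the entries of $g$ and $b_0$, gives the bound on the bias. The other assertions follow from \eqref{exp}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:sharp}]
In each model the hypotheses hold with $V=1+x^2$ and $\nu=1$, and $g=\partial_\mu b$ does not depend on $\mu$. The likelihood equation is linear, with leading coefficient tending to $\Sigma>0$. Its solution is therefore the consistent root of Theorem \ref{th:gen}(i). By Theorem \ref{th:gen}(iii), Theorem \ref{th:amle} and \eqref{Be}, it suffices to show that
\[
\Lambda(s)=\E_\pi[g(X(0))\,\delta_sb_0]\le-cs^{(\alpha+\beta)/2}\qquad\text{for small }s .
\]
The stationary process has density $\rho(x)\propto\exp(2\int_0^xb_0)$ and is reversible. Hence $\Lambda(s)=-\frac12\E_\pi[\delta_sg\,\delta_sb_0]$.

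In (c), $\Lambda(s)=(e^{-s}-1)/2$. In (b), $\Lambda(s)=-2\PP_\pi(X(0)X(s)<0)$. Since $|b_0|\le1$, this event contains $\{0<X(0)<\sqrt s,\ W(s)<-2\sqrt s\}$ for $s\le1$. The latter has probability at least $c\sqrt s$.

In (a), $\|X(s)-X(0)-W(s)\|_{2,\pi}\le Cs$. So, in $L^2(\PP_\pi)$,
\begin{align*}
\delta_sg&=f_\beta(X(0)+W(s))-f_\beta(X(0))+O(s^\beta),\\
\delta_sb_0&=f_\alpha(X(0)+W(s))-f_\alpha(X(0))+O(s^\alpha+s^{1/2}).
\end{align*}
Consequently $-2\Lambda(s)=\E I(W(s))+o(s^{(\alpha+\beta)/2})$, where
\begin{align*}
I(z)&=\int\big(f_\alpha(x+z)-f_\alpha(x)\big)\big(f_\beta(x+z)-f_\beta(x)\big)\rho(x)\,dx\\
&=4\sum_{j,k\ge0}2^{-j\alpha-k\beta}\sin(2^{j-1}z)\sin(2^{k-1}z)\int\sin\big(2^j(x+\tfrac z2)\big)\sin\big(2^k(x+\tfrac z2)\big)\rho(x)\,dx .
\end{align*}
Since $\rho'=2b_0\rho$ is integrable, the Fourier transform of $\rho$ is $O(1/|y|)$ at frequency $y$. The last integral is therefore $\frac121_{\{j=k\}}+O(2^{-\max(j,k)})$, uniformly in $z$.

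Choose $\kappa\in(0,1/2)$ with $\max(\alpha,\beta)+\kappa<1$. We have $2^{-\max(j,k)}\le2^{-\kappa(j+k)}$ and
\[
\sum_j2^{-j(\alpha+\kappa)}\min\{1,2^j|z|\}\le C|z|^{\alpha+\kappa},
\]
and likewise for $\beta$. Thus
\[
I(z)=\sum_j2^{-j(\alpha+\beta)}\big(1-\cos(2^jz)\big)+O(|z|^{\alpha+\beta+2\kappa}).
\]
Taking expectations,
\[
\E I(W(s))=\sum_j2^{-j(\alpha+\beta)}\big(1-e^{-4^js/2}\big)+o(s^{(\alpha+\beta)/2}).
\]
All terms of the series are positive, and the one with $1\le4^js<4$ is at least $cs^{(\alpha+\beta)/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:delay}]
With $c_\theta$ from Proposition \ref{p:smooth}, put
\[
F_\theta(t)=\int_0^tc_\theta(s)\,ds,\qquad h_\theta(z)=\psi(z)F_\theta(\tau z)/\tau .
\]
Insert \eqref{delay} in \eqref{bias} and sum by parts:
\begin{align*}
\cB^\eps(\theta)&=\sum_{l=0}^{M-1}\Big\{\frac{v_l}\Delta\big(F_\theta(t_{l+1})-F_\theta(t_l)\big)-w_lc_\theta(t_l)\Big\}\\
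&=-\frac1M\sum_{k=0}^{M-1}\Big\{\psi'\big(\tfrac kM\big)\frac{F_\theta(t_k)}\tau+\psi\big(\tfrac kM\big)c_\theta(t_k)\Big\}
=-\frac1M\sum_{k=0}^{M-1}h_\theta'\big(\tfrac kM\big).
\end{align*}
The function $z\mapsto F_\theta(\tau z)/\tau$ is bounded on $(0,1)$. For $m\ge1$, its $m$th derivative is $\tau^{m-1}c_\theta^{(m-1)}(\tau z)$, which is at most $C_mz^{1-m}$ by Proposition \ref{p:smooth}. Since $\psi$ has compact support in $(0,1)$, every derivative of $h_\theta$ is bounded uniformly in $\theta$ and $\eps$.

Regard $h_\theta'$ as a smooth function of period one, with Fourier coefficients $e_j$. Then $e_0=0$, and $|e_j|\le C_m|j|^{-2m}$ for $j\ne0$ and every $m\ge1$. Therefore
\[
|\cB^\eps(\theta)|=\Big|\sum_{j\ne0}e_{jM}\Big|\le C_mM^{-2m}\le C_m\Delta^m .
\]
If $T\Delta^p\to0$, take $m\ge p/2$. Then $\sqrt T\sup_U|\cB^\eps|\to0$, and Theorem \ref{th:gen}(ii) gives efficiency.
\end{proof}

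\appendix
\section{}\label{s:app}

The first lemma is the dyadic argument behind Marchaud's inequality \cite[Chapter 2]{DL}.

\begin{lemma}\label{l:dbl}
Let $\lambda\ge0$, $\lambda\ne1$. Suppose that $|\Lambda|\le J$ on $(1/2,1]$, and that $|\Lambda(2s)-2\Lambda(s)|\le Js^\lambda$ for $0<s\le1/2$. Then $|\Lambda(s)|\le C_\lambda Js^{\min(\lambda,1)}$ on $(0,1]$.
\end{lemma}

\begin{proof}
Choose $m\ge0$ with $2^ms\in(1/2,1]$. Then
\[
\Lambda(s)=2^{-m}\Lambda(2^ms)-\sum_{j<m}2^{-j-1}\big(\Lambda(2^{j+1}s)-2\Lambda(2^js)\big).
\]
So $|\Lambda(s)|\le2Js+Js^\lambda\sum_{j<m}2^{j(\lambda-1)}$, and it remains to sum the geometric series.
\end{proof}

The second is Kolmogorov's chaining bound. It follows from \cite[Theorem 2.2.4]{VW}, applied with the $L^p$ norm for $p\nu$ larger than the dimension.

\begin{lemma}\label{l:chain}
Let $Y^\eps$ be continuous random fields on a compact subset $U$ of a Euclidean space. Suppose that $\|Y^\eps(\theta)-Y^\eps(\theta')\|_p\le C_p|\theta-\theta'|^\nu$ for all $p\ge2$, where $\nu\in(0,1]$. Then
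\[
\lim_{r\to0}\sup_\eps\E\sup_{|\theta-\theta'|\le r}|Y^\eps(\theta)-Y^\eps(\theta')|=0 .
\]
In particular, if $Y^\eps(\theta)$ is tight for each $\theta$, then $\sup_U|Y^\eps|$ is tight. If $Y^\eps(\theta)\to0$ in probability for each $\theta$, then $\sup_U|Y^\eps|\to0$ in probability.
\end{lemma}

The third is the hitting estimate of Krylov and Safonov \cite{KS}; see also \cite[Section 3]{Kry}. It concerns the process only up to its exit from $B_1$.

\begin{theorem}\label{KS}
Let $Y$ be a continuous strong Markov solution of an It\^o equation with Borel coefficients. Suppose that on $\overline B_1$ its drift is bounded by $K$ and its diffusion matrix has eigenvalues in $[K^{-1},K]$. There is $\eta=\eta(d,K)>0$ with the following property. If $|Y(0)|\le1/2$, and $\Gamma\subset(1,2)\times B_1$ is compact with measure at least $\operatorname{vol}(B_1)/5$, then with probability at least $2\eta$ the graph $(t,Y(t))$ hits $\Gamma$ before $Y$ leaves $B_1$.
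\end{theorem}

\end{document}
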